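# A Short Proof for Differentially Private Clustering in High-Dimensional Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick, Liang, Mou and Zhang showed that an $\epsilon$-differentially private polynomial-time algorithm can achieve $k$-means loss $\mathsf{O}(\log^3 n)\,\mathsf{OPT}+\mathrm{poly}(\log n,d,k)$ in $\mathbb{R}^d$. We give a short proof of this theorem, with the better factor $\mathsf{O}(\log^2 n)$. We hash the data at increasing scales, replace each large bucket by its noisy average, and cluster the averages non-privately. The proof needs no dimension reduction, candidate set, or private search for centers. It also covers $k$-median and, with a small change, sparse data.

## 1. Introduction

Given points $x_1,\dots,x_n\in\mathbb{R}^d$ of norm at most $\Lambda$, the loss of a set $Z$ of $k$ centers is

$$\mathcal{L}(Z)=\sum_{i=1}^n\min_{z\in Z}\|x_i-z\|^q ,$$

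where $\|\cdot\|$ is Euclidean, $q=2$ for $k$-means, and $q=1$ for $k$-median. Let $\mathsf{OPT}$ be the minimum loss.

The main theorem of Balcan et al. (2017) gives an efficient $\epsilon$-differentially private algorithm with $k$-means loss $\mathsf{O}(\log^3 n)\,\mathsf{OPT}+\mathrm{poly}(\log n,d,k)$. Theorems 5, 7 and 9 in their supplement make the polynomial explicit, and Theorem 12 there treats $k$-median. For failure probability $\delta$, and with logarithms collected, the stated bounds are

$$\mathsf{O}(\log^3 n)\,\mathsf{OPT}+\mathsf{O}\Big(\Big(\frac{k^2}{\epsilon}+\frac{d}{\epsilon^2}\Big)\Lambda^2\log^5\frac n\delta\Big)\qquad(q=2),\tag{1}$$

$$\mathsf{O}(\log^{3/2} n)\,\mathsf{OPT}+\mathsf{O}\Big(\frac{k^2+d}{\epsilon}\,\Lambda\log^3\frac n\delta\Big)\qquad(q=1).\tag{2}$$

### 1.1. Our Results

Throughout, $n\ge2$, $k\le n$, $0<\epsilon\le1$ and $0<\delta\le\frac12$.

**Theorem 1.** *Let $q,\nu\in\{1,2\}$, and let the data domain be $\{x:\|x\|_\nu\le\Lambda\}$. There is an $\epsilon$-differentially private algorithm, running in time $\mathrm{poly}(n,d,\log\frac1\delta)$, whose $k$ centers satisfy, with probability at least $1-\delta$,*

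$$\mathcal{L}(Z)\le \mathsf{O}(\log^q n)\,\mathsf{OPT}+\mathsf{O}\Big(\frac{kD\Lambda^q}{\epsilon}\,\log^{2-q}n\,\log\frac1\delta\Big).$$

*Here $D=d+\log n$ if $\nu=2$, and $D=\sqrt d\,\log n$ if $\nu=1$.*

The case $\nu=q=2$ proves the main theorem of Balcan et al. Its explicit forms (1) and (2) need care, because their truth depends on the norm that $\Lambda$ bounds.

- **If $\Lambda$ bounds the $\ell_1$ norm,** Theorem 1 gives (1) and (2) as written. For (1), use $k\sqrt d\,\epsilon^{-1}\log n\log\frac1\delta\le k^2\log^2n+d\epsilon^{-2}\log^2\frac1\delta$. For (2), use $k\sqrt d\le k^2+d$.
- **If $\Lambda$ bounds only the Euclidean norm,** no $\epsilon$-differentially private algorithm satisfies (1) or (2) for all parameters. Both contradict a known $\Omega(kd/\epsilon)$ lower bound, which we reprove in Section 7.1. Theorem 1 gives both with $d$ corrected to $kd$. Its additive term for $k$-means matches the lower bound up to a constant when $d\ge\log n$ and $\delta$ is constant.

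Sections 4–6 contain the whole proof of Theorem 1.

## 2. Related Work

**Non-Private Clustering:** Local search approximates both objectives within a constant factor (Arya et al., 2004; Kanungo et al., 2004). This is the only clustering result we use, and we apply it to data that are already private. Clustering weighted representatives in place of the data is a standard step (Guha et al., 2000).

**Private Clustering:** Balcan et al. (2017) project to $\mathsf{O}(\log n)$ dimensions, build candidate centers by recursive partitioning, run a private local search, and lift the result back to $\mathbb{R}^d$. Later proofs replace some of these stages:

- Kaplan & Stemmer (2018) find candidates by an iterated hashing procedure and keep the private local search, which Jones et al. (2021) replace by private maximum coverage. Both give approximate privacy only.
- Ghazi et al. (2020) use dimension reduction, lattice covers, a private densest-ball routine, a coreset, and lifting.
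- Nguyen et al. (2021) use dimension reduction, private maximum coverage over grids, a proxy dataset, and lifting.
- Cohen-Addad et al. (2022) use tree embeddings and dynamic programming, followed for $k$-means by a reduction in the number of centers.
- Dupré la Tour et al. (2024) use dimension reduction, nets, a noise-tolerant analysis of the Mettu–Plaxton algorithm, and lifting.

Recent streaming algorithms build on these routines (Cohen et al., 2026; Andersson et al., 2027). Most of these works reach a constant approximation factor, which we do not claim. Our aim is a proof of the original theorem with fewer parts.

**Borrowed Ideas:** The closest analyses are those of Nissim & Stemmer (2018) and Kaplan & Stemmer (2018), who average heavy buckets of a locality-sensitive hash. Chang & Kamath (2021) cluster noisy bucket averages directly, in a practical method for which we know of no approximation guarantee. Deleting covered points at increasing radii appears in Ghazi et al. (2020), Jones et al. (2021) and Nguyen et al. (2021). Our scale-by-scale accounting follows the last two.

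The hash function and its collision calculation are due to Boufounos (2012); it is a parity version of the hash of Datar et al. (2004). The vector noise is the $K$-norm mechanism (Hardt & Talwar, 2010). The final repetition and selection follow Balcan et al. As far as we know, what is new is the choice of thresholds and repetitions described next, and the resulting analysis.

## 3. Why Candidate Centers Can Be Skipped

A candidate set records where good centers might be, but not how many points each would serve. A second private algorithm must therefore return to the data. We avoid this by making the averaged buckets disjoint, and large enough that their noisy sizes are correct within a factor of two. Their number then does not matter.

A private average of $m$ points in the unit ball has error about $\tau/m$, where $\tau\approx d/\epsilon$. A bucket of diameter $r$ is thus worth averaging once it holds $\tau/r$ points. If the bucket of an optimal center is smaller than this, we pass its points on to scale $2r$. For $k$-means this costs about $r^2\cdot\tau/r$ per center, which sums to $\mathsf{O}(k\tau)$ over all centers and scales.

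A point may also be passed on because the hash separates it from its optimal center. At distance $\ell$, this has probability $\mathsf{O}(\ell\log n/r)$, which decays too slowly to pay for $r^2$. Hashing three times per scale cubes the probability, and the costs again form a geometric series.

## 4. Preliminaries

We rescale so that $\Lambda=1$. For either value of $\nu$, the data then lie in the Euclidean unit ball. As usual, we assume exact real arithmetic and sampling.

An algorithm is $\epsilon$-differentially private if replacing one data point changes the probability of each output event by a factor of at most $e^\epsilon$. Privacy parameters add under composition and are preserved by post-processing (Dwork & Roth, 2014). The distribution $\mathrm{Lap}(b)$ has density proportional to $e^{-|t|/b}$.

**Fact 1** (Arya et al., 2004; Kanungo et al., 2004)**.** *There is an absolute constant $\alpha$ such that, for $q\in\{1,2\}$, a deterministic non-private polynomial-time algorithm maps any finite multiset in $\mathbb{R}^d$ to $k$ centers whose loss on it is at most $\alpha$ times the minimum.*

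The *scales* are $r=2^{-J},\dots,\frac12,1$, where $J=\lceil\log_2n\rceil$. There are at most $n$ of them, and their sum is less than $2$. Set

$$p=\lceil4\ln(12n^3)\rceil,\qquad \tau=\begin{cases}24(d+p)/\epsilon&\text{if }\nu=2,\\ 24p\sqrt{d+1}/\epsilon&\text{if }\nu=1.\end{cases}$$

Thus $p=\mathsf{O}(\log n)$ and $24p/\epsilon\le\tau=\mathsf{O}(D/\epsilon)$.

A *hash at scale $r$* is a map $h:\mathbb{R}^d\to\{0,1\}^p$ consisting of $p$ independently drawn functions

$$x\mapsto\big\lfloor\langle g,x\rangle/r+\theta\big\rfloor\bmod2,\qquad g\sim\mathcal{N}(0,I_d),\quad\theta\sim\mathrm{Unif}[0,1].$$

**Lemma 1.** *For all $x,y$, we have $\Pr(h(x)\ne h(y))\le p\|x-y\|/r$. If $\|x-y\|\ge r$, then $\Pr(h(x)=h(y))\le(3/4)^p$.*

*Proof.* Consider one bit, fix $g$, and put $t=\langle g,x-y\rangle/r$. The two floors differ by $\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$, and by $\lfloor t\rfloor$ otherwise. So the bits differ with probability $\mathrm{dist}(t,2\mathbb{Z})$. We have

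$$\frac{1-\cos\pi t}{\pi}\le\mathrm{dist}(t,2\mathbb{Z})\le|t|,$$

since the left side is $1$-Lipschitz and vanishes on $2\mathbb{Z}$. Now $t\sim\mathcal{N}(0,\sigma^2)$ with $\sigma=\|x-y\|/r$. Hence the bits differ with probability between $(1-e^{-\pi^2\sigma^2/2})/\pi$ and $\sigma$, and the lower bound exceeds $1/4$ when $\sigma\ge1$. The first claim follows by a union bound, and the second by independence. □

**Lemma 2.** *If $\xi\in\mathbb{R}^{d+1}$ has density proportional to $e^{-\epsilon\|\xi\|_\nu/8}$, then $\Pr(\|\xi\|>\tau)\le e^{-p}$.*

*Proof.* For $\nu=2$, rescaling the integral gives $\mathbb{E}\,e^{\epsilon\|\xi\|/16}=2^{d+1}$. By Markov's inequality, the probability is at most $2^{d+1}e^{-3(d+p)/2}\le e^{-p}$.

For $\nu=1$, the coordinates are independent $\mathrm{Lap}(8/\epsilon)$ variables. Jensen's inequality gives $\mathbb{E}\|\xi\|^p\le(d+1)^{p/2}\,p!\,(8/\epsilon)^p\le(\tau/3)^p$, so the probability is at most $3^{-p}$. □

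For $\nu=2$, one samples $\xi$ as a uniform direction times a Gamma-distributed length.

## 5. Private Summary

> **Algorithm 1** `summary`$(\{x_i\}_{i=1}^n,\epsilon)$
>
> Start with $R=\{1,\dots,n\}$ and an empty multiset $Y$. Run three rounds at each scale $r$, from the smallest scale to the largest. In each round, draw a fresh hash $h$ at scale $r$, and do the following for every label $v\in\{0,1\}^p$.
>
> 1. Form the *bucket* $B=\{i\in R:h(x_i)=v\}$. Draw fresh $\eta\sim\mathrm{Lap}\big(\frac{24}{\epsilon r}\big)$, and fresh $\xi$ as in Lemma 2.
> 2. If $|B|+\eta<3\tau/r$, *reject* $B$.
> 3. Otherwise *accept* $B$: remove it from $R$, and compute the noisy sum and size
> $$(a,w)=\sum_{i\in B}(x_i,1)+\xi.$$
> If $w>0$, add $\min(\lceil w\rceil,n)$ copies of $y=a/w$ to $Y$.
>
> Output $Y$.

There are at most $3n$ rounds and $2^p=n^{\mathsf{O}(1)}$ labels, so the running time and $|Y|$ are polynomial.

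**Theorem 2.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Fix the hashes, which are independent of the data. The output is determined by the transcript of all values $|B|+\eta$ and all computed pairs $(a,w)$. The density of a transcript is a product of noise densities, one for each entry.

Fix a transcript. Each bucket then consists of the data points in a fixed region of $\mathbb{R}^d$, namely $h^{-1}(v)$ minus the regions accepted earlier. The regions of one round are disjoint, and so are the accepted regions of the whole run. Deleting a point $x$, with all parameters held fixed, therefore changes at most one count per round and at most one sum overall. The log-density changes by at most

$$3\sum_r\frac{\epsilon r}{24}+\frac\epsilon8\|(x,1)\|_\nu\le\frac\epsilon4+\frac\epsilon4.$$

A replacement is a deletion followed by an insertion, so it changes the log-density by at most $\epsilon$. □

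**Lemma 3.** *With probability at least $3/4$, the following hold at every scale $r$.*

- *Every rejected bucket has at most $4\tau/r$ points.*
- *Every accepted bucket $B$ contributes between $|B|/2$ and $2|B|$ copies of a point $y$, and $\|y-x_i\|\le4r$ for all $i\in B$.*

*Proof.* Call a round *good* if data points with equal labels are within distance $r$, and all its noise variables satisfy $|\eta|\le\tau/r$ and $\|\xi\|\le\tau$. We have $\Pr(|\eta|>\tau/r)=e^{-\epsilon\tau/24}\le e^{-p}$. By Lemmas 1 and 2, a round fails to be good with probability at most

$$\frac{n^2}{2}\Big(\frac34\Big)^p+2\cdot2^pe^{-p}\le n^2\Big(\frac34\Big)^p\le\frac1{12n}.$$

So with probability at least $3/4$ all rounds are good. Assume this.

The first claim is immediate. An accepted bucket has $|B|\ge2\tau/r$, so $\big|w-|B|\big|\le\tau\le|B|/2$. This gives the bounds on the number of copies. Finally, write $\xi=(\xi',\xi_0)$. For $i\in B$,

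$$w\,\|y-x_i\|=\Big\|\sum_{j\in B}(x_j-x_i)+\xi'-\xi_0x_i\Big\|\le|B|r+2\tau\le2|B|r\le4wr.\qquad\square$$

Let $A$ be the set of indices removed during the run. For $i\in A$, let $y_i$ be the point contributed by the bucket that removed $i$. Let $R_r$ be the set $R$ after the three rounds at scale $r$, so that $R_1$ is the complement of $A$.

**Theorem 3.** *With probability at least $1/2$, the conclusions of Lemma 3 hold and*

$$\Delta:=\sum_{i\in A}\|x_i-y_i\|^q+|R_1|=\mathsf{O}\big(p^q\,\mathsf{OPT}+k\tau\log^{2-q}n\big).$$

*Proof.* Fix $k$ optimal centers, and let $u_i$ be one nearest to $x_i$. Let $C_r$ count the indices $i\in\{1,\dots,n\}$ with $h(x_i)\ne h(u_i)$ in all three rounds at scale $r$. Put $\ell_i=p\|x_i-u_i\|$. By Lemma 1,

$$\mathbb{E}\sum_rr^qC_r\le\sum_i\Big(\sum_{r\le\ell_i}r^q+\sum_{r>\ell_i}\ell_i^3\,r^{q-3}\Big)\le\sum_i4\ell_i^q=4p^q\,\mathsf{OPT},$$

because both inner sums are geometric. By Markov's inequality and a union bound, with probability at least $1/2$ the conclusions of Lemma 3 hold and $\sum_rr^qC_r\le16p^q\,\mathsf{OPT}$. Assume both.

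An index in $R_r$ that is not counted by $C_r$ belonged, in one of the three rounds, to a rejected bucket with the label of an optimal center. There are at most $3k$ such buckets, so

$$|R_r|\le C_r+12k\tau/r.\tag{3}$$

Points removed at the smallest scale move by at most $4/n$, and together contribute at most $16$ to $\Delta$. An index removed at a later scale $2r$ lies in $R_r$, and its point moves by at most $8r$. Therefore

$$\Delta\le16+64\sum_rr^q|R_r|\le16+64\Big(16p^q\,\mathsf{OPT}+12k\tau\sum_rr^{q-1}\Big).$$

The last sum is less than $2$ for $q=2$ and equals $J+1$ for $q=1$. The constant $16$ is absorbed because $\tau\ge1$. □

## 6. From the Summary to Private Clustering

> **Algorithm 2** `cluster`$(\{x_i\}_{i=1}^n,k,\epsilon,\delta)$
>
> 1. Set $T=\lceil\log_2(2/\delta)\rceil$.
> 2. Independently for $t=1,\dots,T$: run Algorithm 1 with parameter $\epsilon/(2T)$, apply Fact 1 to its output, and project the $k$ centers onto the Euclidean unit ball to obtain $Z_t$. If the summary is empty, put all centers at the origin.
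> 3. Output $Z_t$ with probability proportional to $e^{-\epsilon\mathcal{L}(Z_t)/16}$.

Step 3 is the exponential mechanism of McSherry & Talwar (2007).

**Theorem 4.** *Algorithm 2 is $\epsilon$-differentially private.*

*Proof.* Step 2 costs $\epsilon/2$ by Theorem 2 and composition. Given the sets $Z_t$, replacing one point changes each loss by at most $4$. Each weight in Step 3, and the sum of the weights, thus changes by a factor of at most $e^{\epsilon/4}$. So Step 3 also costs $\epsilon/2$. □

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 meets the loss bound of Theorem 1.*

*Proof.* Consider a repetition in which the event of Theorem 3 occurs. Write $\rho(x,Z)=\min_{z\in Z}\|x-z\|^q$. By the triangle inequality,

$$\rho(x,Z)\le2\rho(y,Z)+2\|x-y\|^q.\tag{4}$$

Let $Z$ be the centers returned by Fact 1, and let $U$ be optimal for the original data. The multiplicities in $Y$ are within a factor of two of the bucket sizes, so

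$$\sum_{i\in A}\rho(y_i,Z)\le2\sum_{y\in Y}\rho(y,Z)\le2\alpha\sum_{y\in Y}\rho(y,U)\le4\alpha\sum_{i\in A}\rho(y_i,U)\le8\alpha(\mathsf{OPT}+\Delta).$$

The last step uses (4). Projection moves no center farther from any data point, and afterwards each point indexed by $R_1$ costs at most $4$. Using (4) again,

$$\mathcal{L}(Z_t)\le16\alpha(\mathsf{OPT}+\Delta)+4\Delta.$$

Here $\tau=\mathsf{O}(DT/\epsilon)$, so by Theorem 3 this is the required bound.

Some repetition succeeds except with probability $2^{-T}\le\delta/2$. Step 3 exceeds the smallest of the $T$ losses by more than $\gamma$ with probability at most $Te^{-\epsilon\gamma/16}$. This equals $\delta/2$ for $\gamma=\frac{16}{\epsilon}\ln\frac{2T}\delta=\mathsf{O}(\frac1\epsilon\log\frac1\delta)$, which the additive term absorbs. □

Theorems 4 and 5 prove Theorem 1. The proof used $\epsilon\le1$ only to absorb the constant $16$. For larger $\epsilon$, the bound holds with an extra $\mathsf{O}(\Lambda^q)$, a discretization term that the original analysis also incurs.

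## 7. Extensions

Nothing in this section is needed for Theorem 1.

### 7.1. Necessity of the Product $kd$

The following lower bound is known (Nguyen et al., 2021). We include a proof by the standard packing method, so that the correction to (1) and (2) can be checked here.

**Theorem 6.** *Let $d\ge8$, $k\le e^{d/16}$, $m=\lfloor d/(8\epsilon)\rfloor$ and $n=km$. Every $\epsilon$-differentially private algorithm on the Euclidean unit ball has an input with $\mathsf{OPT}=0$ on which its loss is at least $n/4$ with probability at least $1-e^{-d/8}$.*

*Proof.* Draw $c_1,\dots,c_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and take $m$ copies of each. For a fixed $z$, the event $\|c_j-z\|\le1/2$ forces $z\neq0$ and $\langle c_j,z/\|z\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3d/8}$.

If the copies of $c_j$ are replaced by the origin, the output is independent of $c_j$. It then has a center within $1/2$ of $c_j$ with probability at most $ke^{-3d/8}$. Restoring the $m$ copies multiplies this probability by at most $e^{\epsilon m}\le e^{d/8}$.

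By a union bound over $j$, every data point is farther than $1/2$ from all centers, except with probability $k^2e^{-d/4}\le e^{-d/8}$. By averaging, the same holds for some fixed $c_1,\dots,c_k$. □

Take $\epsilon=1$, $\delta=1/2$ and $d=8k^2$, so that $n=k^3$. Theorem 6 forces loss $k^3/4$, whereas (1) and (2) would give $\mathsf{O}(k^2\log^5k)$.

### 7.2. Sparse Data

Balcan et al. also obtain additive error $\mathrm{poly}(\log n,\log d,k,s)$ for $s$-sparse points. We recover this by projecting the noisy averages, as in the projection mechanism of Nikolov et al. (2013).

**Theorem 7.** *For $s$-sparse points of Euclidean norm at most $\Lambda$, there is a polynomial-time $\epsilon$-differentially private algorithm whose $k$-means loss is, with probability at least $1-\delta$, at most*

$$\mathsf{O}(\log^2n)\,\mathsf{OPT}+\mathsf{O}\Big(\frac{ks\Lambda^2}\epsilon\log(nd)\,\log n\,\log\frac1\delta\Big).$$

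*Proof.* With $\Lambda=1$, the data lie in $K=\{x:\|x\|_1\le\sqrt s\}$. Put $b=8\sqrt s/\epsilon$, $\lambda=b\,(p+\ln(d+1))$ and $\tau=3\sqrt s\,\lambda$. Make three changes to Algorithm 1:

- Give $\xi$ independent $\mathrm{Lap}(b)$ coordinates.
- Use the threshold $3\tau/r^2$.
- Let $y$ be the Euclidean projection of $a/w$ onto $K$.

Since $\|(x,1)\|_1/b\le\epsilon/4$, the proof of Theorem 2 still applies.

In the proof of Lemma 3, replace the condition $\|\xi\|\le\tau$ by $\|\xi\|_\infty\le\lambda$, which also fails with probability at most $e^{-p}$. The tail bound for $\eta$ still holds, as $\tau\ge24p/\epsilon$. Rejected buckets now have at most $4\tau/r^2$ points, and accepted ones at least $2\tau/r^2$. In particular, an accepted bucket satisfies $\big|w-|B|\big|\le\lambda\le|B|/2$.

Let $\mu\in K$ be the mean of an accepted bucket, and put $\zeta=a/w-\mu=(\xi'-\xi_0\mu)/w$. Then $\|\zeta\|_\infty\le4\lambda/|B|$. The projection inequality $\langle\mu+\zeta-y,\mu-y\rangle\le0$ gives

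$$\|y-\mu\|^2\le\langle\zeta,y-\mu\rangle\le\frac{8\sqrt s\,\lambda}{|B|}\le\frac43r^2.$$

Since $\|\mu-x_i\|\le r$ for $i\in B$, we again have $\|y-x_i\|\le4r$.

Inequality (3) becomes $|R_r|\le C_r+12k\tau/r^2$, so the proof of Theorem 3 gives $\Delta=\mathsf{O}(p^2\,\mathsf{OPT}+k\tau\log n)$, with $\tau=\mathsf{O}(s\log(nd)/\epsilon)$. The argument of Section 6 completes the proof. □
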